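\documentclass[11pt]{article}

\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newenvironment{proof}{\noindent{\it Proof:\/} }{\hfill {\it Q.E.D.}\par\vspace{1ex}}

\begin{document}

\title{\LARGE \bf
A Necessary and Sufficient LMI Hierarchy for Linear Output-Feedback Control of LPV Systems with Measured Time-Varying Input Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
A time-varying input delay limits performance even when it is measured, because the controller does not know when its present command will act.
This paper characterizes the best $\mathcal{H}_\infty$ performance that causal linear output feedback can attain for a continuous-time LPV plant with such a delay.
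The plant depends continuously on a parameter in a compact convex set, the parameter rate lies in a box with the origin in its interior, and the delay is bounded and has any finite rate bound.
We construct a hierarchy of finite LMI systems such that a gain below $\gamma$ is attainable by a stabilizing controller if and only if some member is feasible. Earlier conditions for this problem are only sufficient.
A feasible solution gives an explicit, exponentially stabilizing sampled-data controller.
For the plant augmented with small noise and penalty channels, each member also bounds the optimum from both sides with an explicit error.
For a family of scalar plants, the hierarchy succeeds although the existing IQC conditions fail for every choice of multipliers.
The number of LMIs is exponential in a polynomial of the level.
\end{abstract}

\section{Introduction}
\label{Sec.Intro}

Commands sent through a network or a transport process reach the actuator after a delay that changes with time. Often the delay and the operating point can be measured, while their future values remain unknown. A basic question is then which levels of disturbance attenuation can be achieved at all.

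Exact answers are available in special cases. For time-invariant plants with a known constant delay, the $\mathcal{H}_\infty$ problem has a complete solution \cite{MeiZ}. Predictor feedback \cite{Art} extends to time-varying delays \cite{Krs,BhaKS}, but its prediction horizon depends on future values of the delay. For linear parameter-varying (LPV) systems with delays, Lyapunov--Krasovskii functionals give sufficient synthesis conditions \cite{BriSL}.

Another approach describes the delay by integral quadratic constraints (IQCs) \cite{KaoR,PfiS}. Yuan and Wu \cite{YuaW} obtained convex conditions by placing a copy of the delay in the controller, a structure called exact memory. Wu \cite[Theorem~1]{Wu} extended this to output feedback for LPV plants, in the form of three parameter-dependent linear matrix inequalities (LMIs). That theorem is the closest earlier result. Related sufficient conditions for state delays appear in \cite{Wu2,TalTSP}. The conditions of \cite{Wu} fix the multiplier dynamics, the controller structure and the form of the Lyapunov function, and they relax the scalings. Their infeasibility therefore does not rule out a controller, and their optimal value comes with no estimate of its distance from the true optimum.

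For discrete-time switched systems with finitely many modes, exact nested LMI conditions for path-dependent controllers are due to Lee and Dullerud \cite{LeeD} and Essick, Lee and Dullerud \cite{EssLD}. On a finite horizon, design over controllers that depend on the past mode sequence is convex \cite{PadAOO}. These results do not transfer to the present problem by routine discretization. The delay operator does not depend continuously on the delay in the induced $\mathcal{L}_2$ norm, and it can be unbounded once the delay rate reaches one.

This paper gives a necessary and sufficient condition for the control problem of \cite{Wu}. We assume a compact convex parameter set, a rate box with the origin in its interior, and continuous plant data. The contributions are as follows.

\begin{itemize}
\item
Theorem \ref{Thm.Main} gives a hierarchy of finite LMI systems that is exact over causal linear controllers, including infinite-dimensional ones that use the entire past of the parameter and the delay. Every finite bound on the delay rate is allowed. No multipliers are chosen, and the guarantee also covers parameter values between grid points.
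\item
For the plant augmented with noise and penalty channels of weight $\epsilon>0$, each level bounds the optimum from both sides. The error is explicit and involves neither the plant order nor the delay rate. Under additional rank, detectability and stabilizability conditions, Corollary \ref{Cor.Rate} gives a convergence rate for the original plant.
\item
Theorem \ref{Thm.Ctrl} constructs a sampled-data controller with finitely many states that uses neither the parameter rate nor the delay rate. Proposition \ref{Prop.Gap} exhibits plants that it stabilizes and for which the conditions of \cite{Wu} are infeasible for all multipliers.
\end{itemize}

The price of exactness is size. At the levels required by our bounds, the programs are far too large for practical design.

Several ingredients are borrowed. We use fast sampling \cite{KelA}, purified outputs \cite{BenBN}, and gains indexed by past modes \cite{LeeD,PadAOO}. We join finite-horizon controllers by slowly rotating the plant against a simulated copy of itself, which adapts the quadratic partitions of unity used in IMS localization \cite{CycFKS}.

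{\bf Notation}.
The Euclidean norm is $|\cdot|$, and $|J|$ is the measure of a set $J$. The symbol $\|\cdot\|$ denotes the spectral norm of a matrix or the $\mathcal{L}_2$ norm of a signal over the domain under discussion. $L_{2e}$ is the space of locally square-integrable signals on $[0,\infty)$. Stacked vectors are written $(x,y)$, the pseudoinverse of $D$ is $D^\dagger$, and $\star$ marks a block fixed by symmetry. For $\gamma\in[0,\infty]$ we put $b(\gamma):=1/(1+\gamma)$.

Section \ref{Sec.Prob} states the problem. Section \ref{Sec.Main} contains the synthesis conditions and the controller. Section \ref{Sec.Ex} compares them with the IQC conditions, and Section \ref{Sec.Con} concludes.

\section{Problem Formulation}
\label{Sec.Prob}

As in \cite{Wu}, the plant is
\begin{align}
\label{Plant}
\begin{bmatrix}\dot x\\ y\\ e\end{bmatrix}
=\begin{bmatrix}
A(\rho)&B_1(\rho)&B_2(\rho)\\
C_2(\rho)&D_{21}(\rho)&0\\
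C_1(\rho)&D_{11}(\rho)&D_{12}(\rho)
\end{bmatrix}
\begin{bmatrix}x\\ d\\ v\end{bmatrix}
=:G(\rho)z,
\qquad v(t)=u(t-\tau(t)),
\end{align}
with disturbance $d$, measurement $y$, controlled output $e$ and command $u$. The block rows of $G$ are denoted by $G^x,G^y,G^e$. The plant starts from rest if $x(0)=0$ and $u(t)=0$ for $t<0$.

A \emph{scenario} is a pair of Lipschitz functions $\rho:[0,\infty)\to\mathcal{P}$ and $\tau:[0,\infty)\to[0,\bar\tau]$ with $\dot\rho\in\mathcal{V}$ and $|\dot\tau|\le r$ almost everywhere.

\begin{assumption}
\label{Ass1}
The set $\mathcal{P}\subset\mathbf{R}^{n_\rho}$ is compact and convex, and $G$ is continuous on it. The rate set is $\mathcal{V}=\prod_k[\underline\nu_k,\bar\nu_k]$ with $\underline\nu_k<0<\bar\nu_k$. Moreover, $0<\bar\tau<\infty$ and $0\le r<\infty$.
\end{assumption}

We choose the time unit so that $\bar\tau=1$. This changes neither $r$ nor the gain from $d$ to $e$.

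To express internal stability, we add noise to the state and measurement equations and penalize the state and the applied input. For $\epsilon\in[0,1]$, the \emph{augmented plant} is
\begin{align}
\label{Aug}
\begin{bmatrix}\dot x\\ y\end{bmatrix}
=\begin{bmatrix}G^x(\rho)\\ G^y(\rho)\end{bmatrix}z+\epsilon f,
\qquad d_\epsilon=(d,f),\qquad e_\epsilon=(e,\epsilon x,\epsilon v).
\end{align}

\begin{definition}
\label{Def.K}
A \emph{controller} $K$ assigns to each scenario a linear map $y\mapsto u$ on $L_{2e}$, with $v\in L_{2e}$. The restriction of $(\rho,\tau,y)$ to any interval $[0,T)$ must determine $u$ there, and the loop with (\ref{Aug}) must have a unique solution from rest for every disturbance in $L_{2e}$. If $r\ge1$, we also require that $u(t)$ be defined at every $t$ and be a Borel function of $(\rho,\tau,y,t)$.

The gain $\gamma_\epsilon(K)\in[0,\infty]$ is the least $\gamma$ such that $\|e_\epsilon\|\le\gamma\|d_\epsilon\|$ on every interval $[0,T]$, for all scenarios and all solutions from rest. The controller is \emph{stabilizing} if $\gamma_1(K)<\infty$.
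\end{definition}

Pointwise values are needed for $r\ge1$ because $t-\tau(t)$ can then be constant on an interval. For the same reason, the delay is then not a bounded operator on $\mathcal{L}_2$, as the IQC definition in \cite{Wu} requires it to be.

The quantities of interest are
\[
\gamma^\star=\inf\{\gamma_0(K):K\mbox{ is stabilizing}\},
\qquad
\gamma^\star_\epsilon=\inf_K\gamma_\epsilon(K)\quad(0<\epsilon\le1),
\]
with $\inf\emptyset=\infty$. The four blocks of the closed-loop map $d_\epsilon\mapsto e_\epsilon$ are those for $\epsilon=1$, multiplied by $1,\epsilon,\epsilon,\epsilon^2$. Hence, for $\epsilon>0$, the gain $\gamma_\epsilon(K)$ is finite exactly when $K$ is stabilizing, and
$\gamma_0(K)\le\gamma_\epsilon(K)\le\gamma_0(K)+3\epsilon\gamma_1(K)$. It follows that
\begin{align}
\label{Limit}
\gamma^\star_\epsilon\downarrow\gamma^\star\quad\mbox{as }\epsilon\downarrow0 .
\end{align}

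The controllers of \cite{YuaW,Wu} have the form
\begin{align}
\label{WuK}
\begin{bmatrix}\dot x_c\\ u\end{bmatrix}
=\begin{bmatrix}A_c&B_{c1}&B_{c2}\\ C_c&D_{c1}&D_{c2}\end{bmatrix}
\begin{bmatrix}x_c\\ y\\ w\end{bmatrix},
\qquad w=u-v,
\end{align}
with coefficients that may depend on $(\rho,\dot\rho)$. For $r<1$, Definition \ref{Def.K} includes every well-posed controller of this form. A strict IQC dissipation inequality makes such a controller stabilizing, because its slack absorbs the terms in $f$ by Young's inequality. Every level certified in that way is therefore at least $\gamma^\star$. Our objective is to characterize $\gamma^\star$ itself.

\section{Output Feedback Control Synthesis}
\label{Sec.Main}

Fix $\epsilon\in(0,1]$ and an integer level $m\ge4$, and put $H=1/m$. Let $M$ be an integer that is at least each of $1+\max_{\mathcal{P}}\|G\|$, ${\rm diam}\,\mathcal{P}$ and $\max_{\nu\in\mathcal{V}}|\nu|$. Define
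\begin{align}
\label{Beta}
\eta=\eta_m=\max\Big\{H,\ \max_{|\rho-\rho'|\le H}\|G(\rho)-G(\rho')\|\Big\},
\qquad
\beta=\frac{M^2\eta_m}{\epsilon^2}.
\end{align}
Then $\eta_m\to0$ as $m\to\infty$. By convexity of $\mathcal{P}$, $|\rho-\rho'|\le kH$ implies $\|G(\rho)-G(\rho')\|\le k\eta$ for every positive integer $k$.

The augmented plant is again of the form (\ref{Plant}), with a matrix of norm at most $M$ and the same $\eta$. \emph{In Sections \ref{Sec.Model} and \ref{Sec.Exact}, the symbols $G,z,d,e$ refer to the augmented plant.} We use two of its properties. First,
\begin{align}
\label{F1}
\|z\|\le(\|d\|+\|e\|)/\epsilon .
\end{align}
Second, suppose that a loop has gain at most $\gamma$, and that a trajectory from rest satisfies its state and measurement equations up to an additive residual $g$. Then
\begin{align}
\label{F2}
b(\gamma)(\|d\|+\|e\|)\le\|d\|+\|g\|/\epsilon .
\end{align}
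Indeed, adding $g/\epsilon$ to $f$ gives an exact trajectory with the same output $e$.

\subsection{Finite-Horizon Models}
\label{Sec.Model}

Choose an integer $R\ge1+r$, with $R\ge1/|1-r|$ if $r\ne1$. Put
\[
q=Rm^2,\quad h=\frac Hq,\quad \delta=\frac{H^3}{3Rq},\quad N=2(m^2+m),\quad
h_+=\frac h{1+r},\quad h_-=\frac h{|1-r|},
\]
where $h_-$ is not used if $r=1$. Note that $h_\pm\le H^3$.

We call the interval $[kh,(k+1)h)$ \emph{packet} $k$. The packets with $jq\le k<(j+1)q$ form \emph{batch} $j$, which covers $[jH,(j+1)H)$. Our controller will hold $u$ at a value $u_k$ on packet $k$. During each time step of length about $H$, it will record for how long each packet acts on the plant. We now list the possible records.

Let $\Lambda$ consist of the nonnegative multiples of $\delta$, together with $h_-$ if $r<1$. Fix a finite set $\mathcal{P}_m\subset\mathcal{P}$ and a Borel rounding map $\rho\mapsto[\rho]\in\mathcal{P}_m$ with $\pm(\rho-[\rho])\in\frac12H^2\mathcal{V}$.

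\begin{definition}
\label{Def.Word}
A \emph{letter} $\alpha_i$ at step $i$ consists of points $\rho_i,\rho_{i+1}\in\mathcal{P}_m$, integers $p_i,p_{i+1}\in[(i-m)q,(i+1)q]$, and weights $\ell_{ik}\in\Lambda$ that vanish unless $(i-m)q\le k<(i+1)q$. These data must satisfy the following conditions.
\begin{description}
\item[(W1)] $\rho_{i+1}-\rho_i\in(H+H^2)\mathcal{V}$, and $\ell_i:=\sum_k\ell_{ik}\in[H-H^3,H+2H^3]$.
\item[(W2)] If $r<1$, then $\ell_{ik}\in[h_+,h_-]$ for $p_i\le k<p_{i+1}$, and all other weights vanish.
\item[(W3)] If $r\ge1$, the letter contains two more integers $p_i',p_i''$ in the same range. They define a route $p_i\to p_i'\to p_i''\to p_{i+1}$ with three legs, none of which descends if $r=1$. The weights vanish unless $k$ lies between $p_i'$ and $p_i''$, ends included. Moreover, $\ell_{ik}\ge c_{ik}$, where each leg having $k$ strictly between its ends contributes to $c_{ik}$ the amount $h_+$ if it ascends and $h_-$ if it descends.
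\end{description}
A \emph{word} is a sequence $\alpha=(\alpha_0,\dots,\alpha_{N-1})$ in which consecutive letters agree on their shared data $\rho_i,p_i$.
\end{definition}

There are finitely many words. Given one, let $\Omega_i$ be a disjoint union of \emph{cells} $\Omega_{ik}$ of measure $\ell_{ik}$, omitting those of weight zero. Let $\Omega$ be the disjoint union of the $\Omega_i$. With $G_i=G(\rho_i)$ and $d\in\mathcal{L}_2(\Omega)$, the \emph{model} of the word is
\begin{align}
\label{Model}
x_{i+1}=x_i+\int_{\Omega_i}G_i^x\hat z,\qquad
y_{ik}=\frac1{\ell_{ik}}\int_{\Omega_{ik}}G_i^y\hat z,\qquad
\hat e=G_i^e\hat z ,
\end{align}
where $\hat z=(x_i,d,u_k)$ on $\Omega_{ik}$, $x_0=0$, and $u_k=0$ for $k<0$.

If $d$ is constant on each cell, so is $\hat e$. In the coordinates $\sqrt{\ell_{ik}}\,d_{ik}$ and $\sqrt{\ell_{ik}}\,\hat e_{ik}$, the model is then given by finite matrices:
\[
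\hat e=T_{11}^\alpha d+T_{12}^\alpha u,\qquad y=T_{21}^\alpha d+T_{22}^\alpha u .
\]
The purified output $y^0=y-T_{22}^\alpha u$ can be computed step by step from $y$ and earlier commands. A \emph{policy} $Q$ sets batch $0$ to zero. For $1\le j<N$, it obtains batch $j$ by applying a matrix $Q_j(\alpha_0,\dots,\alpha_{j-1})$ to the purified outputs of steps $0,\dots,j-1$. Thus $u=Q^\alpha y^0$, where $Q^\alpha$ is linear in the free matrices $Q_j(\cdot)$.

\subsection{Exact-Memory Control}
\label{Sec.Exact}

The synthesis conditions at level $m$ are the following LMIs in $(Q,\hat\gamma)$:
\begin{align}
\label{LMI}
\begin{bmatrix}
-\hat\gamma I&\star\\
T_{11}^\alpha+T_{12}^\alpha Q^\alpha T_{21}^\alpha&-\hat\gamma I
\end{bmatrix}\le0\quad\mbox{for all words }\alpha,
\qquad
\hat\gamma\ge\max_{\rho\in\mathcal{P}_m}\|D_{11}(\rho)\| .
\end{align}
Let $\gamma_{m,\epsilon}$ be the infimum of the feasible $\hat\gamma$. It is finite, as the choice $Q=0$ shows.

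\begin{theorem}
\label{Thm.Main}
Let the plant (\ref{Plant}) satisfy Assumption \ref{Ass1}, with $\bar\tau=1$. Let controllers be as in Definition \ref{Def.K}, and let $\beta$ be given by (\ref{Beta}).
\begin{description}
\item[(a)] For all $m\ge4$ and $\epsilon\in(0,1]$,
\begin{align}
\label{TwoSided}
\frac1{1+\gamma_{m,\epsilon}}-25\beta\ \le\ \frac1{1+\gamma^\star_\epsilon}\ \le\ \frac1{1+\gamma_{m,\epsilon}}+200\beta .
\end{align}
\item[(b)] Given $\gamma>0$, a stabilizing controller with $\gamma_0(K)<\gamma$ exists if and only if, for some $m$ and $\epsilon$, the LMIs (\ref{LMI}) have a solution with
\begin{align}
\label{Test}
(1+\hat\gamma)\big(b(\gamma)+25\beta\big)<1 .
\end{align}
In that case, the controller of Theorem \ref{Thm.Ctrl} is such a controller, and it makes the closed loop exponentially stable.
\end{description}
\end{theorem}

\begin{proof}
The left inequality in (\ref{TwoSided}) follows from Theorem \ref{Thm.Ctrl}, whose proof does not use the present theorem. For the right inequality, take a controller $K$ and put $b=b(\gamma_\epsilon(K))$. We may assume $b>200\beta$, so that $M^2H<1/200$. We will construct a solution of (\ref{LMI}) with $b(\hat\gamma)=b-200\beta$.

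\medskip
\emph{1. A scenario for each word.}
Put $s_0=26H$. Let $s_{i+1}=s_i+\ell_i$ if $r<1$, and $s_{i+1}=s_i+\ell_i+6H^3$ if $r\ge1$. Since $|s_{i+1}-s_i-H|\le8H^3$ and $N\le3m^2$,
\begin{align}
\label{Clock}
(i+2)H\le s_i\le(i+50)H,\qquad 0\le i\le N .
\end{align}
We define a continuous path $\varphi$ on $[s_0,s_N]$ with slopes in $[1-r,1+r]$.

If $r<1$, then during $[s_i,s_{i+1}]$ the path crosses the packets $k=p_i,\dots,p_{i+1}-1$, each at the constant speed $h/\ell_{ik}$. The crossing of packet $k$ is assigned to cell $(i,k)$.

If $r\ge1$, choose independent random \emph{marks} $\zeta_k$, each uniform on packet $k$. The path moves along
$\zeta_{p_i}\to\zeta_{p_i'}\to\zeta_{p_i''}\to\zeta_{p_{i+1}}$,
with slope $1+r$ upwards and $1-r$ downwards. On the middle leg it pauses once at each mark $\zeta_k$, ends included, for the time $\ell_{ik}-c_{ik}$. This pause and the complete crossings of packet $k$ are assigned to cell $(i,k)$. Together they last exactly $\ell_{ik}$. The motion inside the end packets of the three legs takes at most $6H^3$, so the route is finished by time $s_{i+1}$. The path waits at the last mark until then. The time not assigned to a cell is called \emph{idle}, and it has measure $6H^3$.

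In both cases $\varphi\in[iH-1,(i+2)H]$ on $[s_i,s_{i+1}]$. By (\ref{Clock}), $0\le t-\varphi(t)\le1+51H$. We therefore compress time and set
\[
\lambda=\frac1{1+51H},\qquad \tau(t)=t-\lambda\varphi(t/\lambda).
\]
Then $\tau\in[0,1]$ and $|\dot\tau|\le r$. Let $\rho(t)$ interpolate linearly between the values $\rho_0+(1-52H)(\rho_i-\rho_0)$ at the times $\lambda s_i$. This path stays in $\mathcal{P}$. By (W1), its rate lies in
\[
\frac{(1-52H)(H+H^2)}{\lambda(H-H^3)}\,\mathcal{V}
=\frac{(1-52H)(1+51H)}{1-H}\,\mathcal{V}\subset\mathcal{V}.
\]
Extending $\rho$ and $\tau$ by constants outside $[\lambda s_0,\lambda s_N]$ gives a scenario.

Write $J_i=[\lambda s_i,\lambda s_{i+1})$, and let $J_{ik}\subset J_i$ be the compressed cells, of measure $\lambda\ell_{ik}$. On $J_i$ we have $|\rho(t)-\rho_i|\le54MH$. Let $\bar u_k$ be the mean of $u$ over $[\lambda kh,\lambda(k+1)h)$, and let $v_{ik}$ be the mean of $v$ over $J_{ik}$. Every crossing has constant speed, so
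\begin{align}
\label{Means}
v_{ik}=\bar u_k\quad(r<1),\qquad
v_{ik}=\frac{c_{ik}}{\ell_{ik}}\,\bar u_k+\Big(1-\frac{c_{ik}}{\ell_{ik}}\Big)u(\lambda\zeta_k)\quad(r\ge1).
\end{align}

\medskip
\emph{2. Controlling the model with $K$.}
Fix the marks and a cellwise constant $d$. Run (\ref{Model}) with $v_{ik}$ in place of $u_k$ on $\Omega_{ik}$. Give $K$ the scenario just constructed and the signal $y(t)$ that equals $y_{ik}$ on $J_{ik}$ and zero elsewhere. This recursion is well defined, because $y_{ik}$ involves only inputs of earlier steps and $K$ is causal. Before time $\lambda s_0$, the signals $y,u,v$ vanish.

We now view this run as a trajectory of the continuous-time loop with a small residual. Let $d(t)=d_{ik}$ on $J_{ik}$ and $d(t)=0$ elsewhere. Put $\bar z=(x_i,d,v)$ on $J_i$. Define $x(t)=0$ for $t\le\lambda s_0$, and
\[
\dot x=\lambda^{-1}G_i^x\Big(\bar z-\frac1{|J_i|}\int_{{\rm idle}\,\cap J_i}\bar z\Big)\quad\mbox{on }J_i .
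\]
Integration gives $x(\lambda s_i)=x_i$ for all $i$. The idle fraction of $J_i$ is at most $(3H)^2$. The difference $y-G_i^y\bar z$ vanishes on the cells and equals the constant $-C_2(\rho_i)x_i$ on the idle set. Hence, with norms over $J_i$,
\[
\|\dot x-G_i^x\bar z\|\le57MH\|\bar z\|,\qquad
\|y-G_i^y\bar z\|\le3MH\|\bar z\| .
\]
For $z=(x,d,v)$ this gives $\|z-\bar z\|\le|J_i|\,\|\dot x\|\le4MH\|\bar z\|$. Consequently $\|\bar z\|\le\|z\|/0.98$, and
\[
\|G(\rho)z-G_i\bar z\|\le(4M^2H+54M\eta)\|\bar z\|\le58M^2\eta\|\bar z\| .
\]
The residual in the plant equations therefore has norm at most $121M^2\eta\|z\|$. The output $e=G^e(\rho)z$ satisfies $\|e-G_i^e\bar z\|\le60M^2\eta\|z\|$.

Now take norms over $[0,\lambda s_N]$ and put $S=\|d\|+\|e\|$. By (\ref{F1}) and (\ref{F2}), $(b-121\beta)S\le\|d\|$. The model output on a cell is the mean of $G_i^e\bar z$ over $J_{ik}$. Thus
\[
\sqrt\lambda\,\big(\|d\|_\Omega+\|\hat e\|_\Omega\big)\le(1+60\beta)S,
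\qquad \sqrt\lambda\,\|d\|_\Omega=\|d\| .
\]
Since $(b-200\beta)(1+60\beta)\le b-121\beta$, we obtain
\begin{align}
\label{Pathwise}
\|\hat e\|_\Omega\le\hat\gamma\|d\|_\Omega\quad\mbox{for every word and all marks.}
\end{align}

\medskip
\emph{3. Extracting a policy.}
In the recursion above, $y_{ik}$ equals the corresponding entry of $y^0=T_{21}^\alpha d$ plus a linear function of earlier cell inputs. By induction, $u$ is a linear function of $y^0$. Every $y^0$ occurs, because of the noise channel in (\ref{Aug}).

Let $k$ belong to batch $j$. If $j\le1$, then $u$ vanishes on the compressed packet $k$. If $j\ge2$, then by (\ref{Clock}) this packet lies before the time $\lambda s_{j-1}$. By causality, $u$ on the packet depends only on the letters, purified outputs and marks of steps $0,\dots,j-2$. For $r<1$, the choice $u_k=\bar u_k$ is therefore a policy, and (\ref{Means}) and (\ref{Pathwise}) give the first condition in (\ref{LMI}).

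For $r\ge1$, the marks of those steps have indices at most $(j-1)q<k$. So $u$ on packet $k$ does not depend on $\zeta_k$, and averaging (\ref{Means}) over $\zeta_k$ gives $\bar u_k$. The $v_{ik}$ are Borel functions of the marks. They are bounded by (\ref{Pathwise}), since $\epsilon v_{ik}$ is a component of $\hat e$. Taking expectations over all marks,
\[
\mathbf{E}\,v_{ik}=\mathbf{E}\,\bar u_k=:u_k\qquad\mbox{whenever }\ell_{ik}>0 .
\]
If packet $k$ has zero weight throughout every word with the given first $j$ letters, put $u_k=0$. This defines a policy. The model is linear, so $\mathbf{E}\,\hat e=(T_{11}^\alpha+T_{12}^\alpha Q^\alpha T_{21}^\alpha)d$. Jensen's inequality and (\ref{Pathwise}) give the first condition in (\ref{LMI}).

For the second condition, take $\rho$ constant and $\tau\equiv1$. On $[0,T]$ with $T<1$ we have $v=0$ and $\|e-D_{11}(\rho)d\|=O(T)\|d\|$. Letting $T\to0$ gives $\|D_{11}(\rho)\|\le\gamma_\epsilon(K)\le\hat\gamma$. This proves (a).

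\medskip
\emph{4. Part (b).}
If (\ref{LMI}) and (\ref{Test}) hold, Theorem \ref{Thm.Ctrl} gives a stabilizing controller with $\gamma_0(K)\le\gamma_\epsilon(K)<\gamma$. Conversely, let $\gamma^\star<\gamma$. By (\ref{Limit}), there is an $\epsilon$ with $\gamma^\star_\epsilon<\gamma$. Choose $m$ so that $225\beta<b(\gamma^\star_\epsilon)-b(\gamma)$. Then (a) gives $b(\gamma_{m,\epsilon})>b(\gamma)+25\beta$, so (\ref{LMI}) and (\ref{Test}) are feasible.
\end{proof}

The LMIs (\ref{LMI}) concern a finite horizon with zero initial state, and they contain no terminal constraint. Simply restarting the policy every $N$ steps would leave a nonzero state unaccounted for. The controller below runs two copies of the policy on orthogonal mixtures of the plant and a simulated model. Each copy is restarted at a moment when it acts on the simulated model alone, whose state can be set to zero.

Put $n=N/2$. For integers $l\ge0$ and $0\le i<n$, define
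\[
\theta_{ln+i}=\frac\pi2\Big(l+\min\Big\{\frac i{m^2},1\Big\}\Big).
\]
Set $\theta_i=0$ for $i<0$, and let
\[
\Theta_i=\begin{bmatrix}\sin\theta_i&\cos\theta_i\\ \cos\theta_i&-\sin\theta_i\end{bmatrix}
\]
act on pairs of vectors. These matrices are symmetric and orthogonal, and $\|\Theta_i-\Theta_j\|\le\frac\pi2H^2|i-j|$. The angle is constant during the $m$ steps that precede each multiple of $n$.

\begin{theorem}
\label{Thm.Ctrl}
Let Assumption \ref{Ass1} hold with $\bar\tau=1$, and let $(Q,\hat\gamma)$ solve (\ref{LMI}) with $b(\hat\gamma)>25\beta$. Define a controller $K$ as follows.
\begin{description}
\item[Step 1]
Extend the scenario by constants, and the signals by zero, to $t<0$. Put $\phi(t)=t-\tau(t)$, $p_i=\lfloor\phi(iH)/h\rfloor$ and $\rho_i=[\rho(iH)]$. Let $t_i=\phi^{-1}(p_ih)$ if $r<1$, and $t_i=iH$ if $r\ge1$. Let $J_{ik}$ be the part of $J_i=[t_i,t_{i+1})$ on which $\phi$ lies in packet $k$. Record
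\[
\ell_{ik}=\min\{\ell\in\Lambda:\ell\ge|J_{ik}|\},\qquad
y_{ik}=\frac1{\ell_{ik}}\int_{J_{ik}}y\,dt\quad(\ell_{ik}>0).
\]
If $r\ge1$, let $p_i',p_i''$ be the packets containing the minimum and the maximum of $\phi$ on $[t_i,t_{i+1}]$, listed in the order in which these extremes are first attained.
\item[Step 2]
Run two copies of the policy $Q$, called channels, on these letters. Restart channel $1$ at the even multiples of $n$, and channel $2$ at step $0$ and the odd multiples of $n$. At a restart, a channel shifts its indices to start from zero, discards its data, and treats its earlier packets as zero. Write $u^1_k,u^2_k$ for the packets produced, and $V=(v^1,v^2)$ for the cell inputs as the channels see them.
\item[Step 3]
On packet $k$ of batch $j$, apply the command $u_k=u_k^1\sin\theta_j+u_k^2\cos\theta_j$.
\item[Step 4]
Simulate (\ref{Model}) with state $\xi_i$, zero disturbance, and cell input $\tilde v$ equal to the second component of $\Theta_iV$. Call its measurements $\tilde y_{ik}$. Reset $\xi_i$ to zero at every multiple of $n$. Give the two components of $\Theta_i(y_{ik},\tilde y_{ik})$ to the two channels as their measurements.
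\end{description}
Then $b(\gamma_\epsilon(K))\ge b(\hat\gamma)-25\beta$. Moreover, for $d=0$ the plant state and all stored signals decay exponentially from arbitrary initial values, uniformly over scenarios.
\end{theorem}

\begin{proof}
The hypothesis gives $M^2H<1/25$.

\medskip
\emph{1. The records are letters.}
We have $iH-H^3\le t_i\le iH$, so $|J_i|$ differs from $H$ by at most $H^3$. At most $(1+r)|J_i|/h+2\le3Rq$ packets act during $J_i$. Hence
\begin{align}
\label{Pad}
0\le\ell_i-|J_i|\le3Rq\delta=H^3 .
\end{align}
Together with the choice of the rounding map, this gives (W1). The index ranges follow from $t-1\le\phi(t)\le t$.

If $r<1$, each packet is crossed once, in a time between $h_+$ and $h_-$. This gives (W2). If $r\ge1$, the two extreme points split $J_i$ into three intervals, one for each leg. In each interval, $\phi$ crosses all packets strictly between the ends of the leg. An upward crossing takes at least $h_+$ and a downward crossing at least $h_-$, and $\phi$ is nondecreasing if $r=1$. This gives (W3).

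Thus any $N$ consecutive letters form a word after a shift of indices. The data of step $i$ are known at time $(i+1)H$, when batch $i+1$ begins. So $K$ is a controller in the sense of Definition \ref{Def.K}.

The policy gives every model a gain of at most $\hat\gamma$ for all $d\in\mathcal{L}_2(\Omega)$. Indeed, the part of $d$ with zero mean on each cell affects $\hat e$ only through $D_{11}(\rho_i)$, and its image is orthogonal to the cellwise constant functions. By causality, the same bound holds on every initial segment of a word.

\medskip
\emph{2. The plant follows the model up to a small residual.}
In parts 2 and 3, norms are taken over step $i$. Form $\Omega_{ik}$ by adding to $J_{ik}$ a padding of measure $\ell_{ik}-|J_{ik}|$. Set $d=0$ and $v=u_k$ on the padding. Put $x_i=x(t_i)$ and $\hat z=(x_i,d,v)$.

On $J_i$ we have $\|z-\hat z\|\le|J_i|\,\|\dot x\|\le2MH\|z\|$. Hence $\|z\|\le2\|\hat z\|$ and $\|z-\hat z\|\le4MH\|\hat z\|$. Also $|\rho(t)-\rho_i|\le2MH$. Let $\Delta=G(\rho)z-G_i\hat z$ on $J_i$, and $\Delta=0$ on the padding. Then
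\begin{align}
\label{Delta}
\|\Delta\|\le6M^2\eta\|\hat z\| .
\end{align}
The values $x_i$ and $y_{ik}$ satisfy (\ref{Model}) once the following residuals are added to the integrands:
\[
g^x=\Delta^x-\frac1{\ell_i}\int_{\rm padding}G_i^x\hat z,\qquad
g^y=\Delta^y-\mathbf{1}_{\rm padding}\,C_2(\rho_i)x_i .
\]
By (\ref{Pad}), each padding term has norm at most $M\sqrt{H^3/\ell_i}\,\|\hat z\|\le\frac32MH\|\hat z\|$. Therefore $\|g\|\le9M^2\eta\|\hat z\|$.

\medskip
\emph{3. Each channel follows the model up to a small residual.}
Put
\[
\tilde z=(\xi_i,0,\tilde v),\qquad X_i=\Theta_i(x_i,\xi_i),\qquad Z=\big(X_i,\Theta_i(d,0),V\big).
\]
We regard $Z$ as a pair of model signals, one for each channel. Its outputs are $E=G_i^eZ$.

Let packet $k$ of batch $j$ act in step $i$, so that $i-m\le j\le i$. If a channel has been restarted since it produced this packet, then $j$ is one of the $m$ steps before the restart. The coefficient of that channel in Step 3 is then zero. So in all cases $v$ is the first component of $\Theta_jV$. It follows that
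\begin{align}
\label{Mix}
\|\hat z\|\le\|Z\|,\qquad \|\tilde z\|\le\|Z\|,\qquad
\|\Theta_i(\hat z,\tilde z)-Z\|\le2H\|Z\| .
\end{align}

Apply $\Theta_i$ to the pair formed by the equations of part 2 and those of the simulated model. Since $\Theta_i$ commutes with $G_i$, we obtain the model equations for $Z$, with a residual of norm at most $(9M^2\eta+2MH)\|Z\|$. In these equations the next state is $\Theta_i(x_{i+1},\xi_{i+1}^-)$, where $\xi^-_{i+1}$ is the value before a possible reset. Changing it to $\Theta_{i+1}(x_{i+1},\xi_{i+1}^-)$ adds the constant residual
\[
\ell_i^{-1}(\Theta_{i+1}-\Theta_i)(x_{i+1},\xi^-_{i+1}).
\]
Its norm is at most $4H\|Z\|$, because $\ell_i\ge\frac{15}{16}H$ and
\[
\sqrt{\ell_i}\,|(x_{i+1},\xi^-_{i+1})|\le\|Z\|+M\ell_i(\|z\|+\|\tilde z\|)\le2\|Z\| .
\]
At a positive multiple of $n$, the state of the restarted channel is $\pm\xi_i$ and that of the other channel is $\pm x_i$. The reset therefore puts the restarted channel at rest and does not affect the other one.

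We conclude that, between consecutive restarts, each channel is a trajectory from rest of a model controlled by $Q$. In each step, the joint residual of the two channels has norm at most $15M^2\eta\|Z\|$. By (\ref{Delta}) and (\ref{Mix}), we also have $\|e\|\le\|E\|+8M^2\eta\|Z\|$.

\medskip
\emph{4. Gain and stability.}
Take norms over any finite number of initial steps, and put $S=\|d\|+\|E\|$. Summing the squared gain bounds over all runs of both channels shows that (\ref{F2}) holds for the pair. The disturbance of the pair has norm $\|d\|$. With (\ref{F1}), we get
\[
\big(b(\hat\gamma)-15\beta\big)S\le\|d\|,\qquad \|d\|+\|e\|\le(1+8\beta)S .
\]
Hence $(b(\hat\gamma)-25\beta)(\|d\|+\|e\|)\le\|d\|$. By causality, this holds on every interval $[0,T]$, which proves the gain bound.

Finally, let $d=0$ and let the signals have arbitrary initial values at some time. Count steps from that time. After $m+2$ steps, all packets in transit have been produced by Step 3, so parts 2 and 3 apply to every run that starts later. The other runs end within $N$ further steps. On them, all signals are bounded by a constant times the norm of the initial values.

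Weight step $i$ by $\kappa^i$, where $\kappa>1$. This preserves the stepwise estimates and increases the gain of a run by at most the factor $\kappa^N$. In the weighted norm over any finite horizon,
\[
\|E\|_\kappa\le15\beta\hat\gamma\kappa^N\|E\|_\kappa+c_0,
\]
where $c_0$ is a fixed multiple of the norm of the initial values. Since $15\beta\hat\gamma<1$, a choice of $\kappa$ close to one bounds $\|E\|_\kappa$, and then $\|Z\|_\kappa$, by a multiple of $c_0$. The plant state and the stored signals are bounded by a constant times the norm of $Z$ over a bounded number of adjacent steps. They therefore decay exponentially.
\end{proof}

\begin{remark}
For fixed $r$, $\mathcal{P}$ and $\mathcal{V}$, the set $\mathcal{P}_m$ can be chosen of size polynomial in $m$. A letter has $O(m^3)$ weights, each with polynomially many values. Hence (\ref{LMI}) consists of $\exp(O(m^5\log m))$ LMIs. The size of each is polynomial in $m$ and linear in the dimensions of the plant.
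\end{remark}

\begin{remark}
Memoryless controllers, which do not measure $\tau$, are included in Definition \ref{Def.K}. The lower bound on the gain given by (\ref{TwoSided}) therefore applies to them. We do not claim that it is tight for that class, since Theorem \ref{Thm.Ctrl} uses the measured delay.
\end{remark}

\subsection{Convergence Rate}

From here on, all symbols refer again to the original plant (\ref{Plant}). The following assumption gives a rate in (\ref{Limit}).

\begin{assumption}
\label{Ass2}
On $\mathcal{P}$, the matrix $D_{12}$ has full column rank and $D_{21}$ has full row rank. There are continuous matrix functions $L$ and $F$ with $B_2+LD_{12}=0$ and $C_2+D_{21}F=0$, such that $A+LC_1$ and $A+B_1F$ are exponentially stable, uniformly over scenarios.
\end{assumption}

Consider a time-invariant plant with these ranks and with $D_{12}^TC_1=0$ and $B_1D_{21}^T=0$. For such a plant, the assumption says that $(C_1,A)$ is detectable and $(A,B_1)$ is stabilizable, as in \cite{DGKF}.

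\begin{corollary}
\label{Cor.Rate}
Under Assumptions \ref{Ass1} and \ref{Ass2}, there is a constant $c$, independent of $m$, such that
\[
\left|\frac1{1+\gamma_{m,\epsilon}}-\frac1{1+\gamma^\star}\right|\le(c+200M^2)\,\eta_m^{1/3}
\qquad\mbox{whenever }\epsilon=\eta_m^{1/3}\le1 .
\]
If $G$ is Lipschitz, the right-hand side is $O(m^{-1/3})$.
\end{corollary}

\begin{proof}
Let $K$ be stabilizing, put $\gamma=\gamma_0(K)$, and consider a solution from rest of the loop with (\ref{Aug}). Write $f=(f^x,f^y)$ and define
\[
d'=Fx'-\epsilon D_{21}^\dagger f^y,\qquad \dot x'=Ax'+B_1d'+\epsilon f^x,\qquad x'(0)=0 .
\]
Then $C_2x'+D_{21}d'+\epsilon f^y=0$ and $\|(x',d')\|\le c_1\epsilon\|f\|$. Here and below, the constants do not depend on $K$ or $\epsilon$. The pair $(x-x',d-d')$ solves the original loop with the same $y$ and $u$. Therefore
\[
\|e\|\le\gamma\|d\|+c_2\epsilon(1+\gamma)\|f\| .
\]
Next, the identities
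\[
\dot x=(A+LC_1)x-Le+(B_1+LD_{11})d+\epsilon f^x,\qquad
v=D_{12}^\dagger(e-C_1x-D_{11}d)
\]
give $\|(x,v)\|\le c_3(1+\gamma)\|d_\epsilon\|$. Thus $1+\gamma_\epsilon(K)\le(1+c\epsilon)(1+\gamma)$, and so
\[
b(\gamma^\star)-c\epsilon\le b(\gamma^\star_\epsilon)\le b(\gamma^\star).
\]
These inequalities also hold when no stabilizing controller exists. Combining them with (\ref{TwoSided}) proves the claim.
\end{proof}

\section{Comparative Study}
\label{Sec.Ex}

We show analytically that the gap between the conditions of \cite{Wu} and the optimum can be infinite. Consider the plant
\begin{align}
\label{Ex}
\dot x=ax+d_1+v,\qquad y=x+d_2,\qquad e=(x,v),\qquad \bar\tau=1 .
\end{align}
It satisfies Assumptions \ref{Ass1} and \ref{Ass2}, as well as the assumptions on the plant in \cite{Wu}.

Take a controller (\ref{WuK}) with constant coefficients. Regard $w$ as an external input to the plant and the controller, and let $W(s)$ be the transfer function from $w$ to $u$. For a constant delay $\tau$, put
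\[
\chi_\tau(s)=1-W(s)(1-e^{-\tau s}).
\]
As usual in IQC theory, the loop is called internally stable if its state matrix for $w=0$ is Hurwitz and $1/\chi_\tau$ is bounded on ${\rm Re}\,s\ge0$. With valid multipliers, the conditions of \cite[Theorem~1]{Wu} at any frozen parameter value yield a controller with this property for every $\tau\in[0,1]$.

\begin{proposition}
\label{Prop.Gap}
Let $a\ge2$ and $0\le r<e^{-a}(a+2)^{-2}$. Then the plant (\ref{Ex}) has $\gamma^\star<\infty$, so (\ref{LMI}) and (\ref{Test}) are feasible for some finite $\gamma$ and some $m,\epsilon$. However, no controller (\ref{WuK}) with constant coefficients, of any order, makes the loop internally stable for all constant delays in $[0,1]$. The conditions of \cite[Theorem~1]{Wu} are thus infeasible for every $\gamma$ and every valid family of multipliers.
\end{proposition}

\begin{proof}
For the first claim, we use an observer and the predictor of \cite{Art}, evaluated at the current delay:
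\[
\dot{\hat x}=a\hat x+v+(a+1)(y-\hat x),\qquad
p=e^{a\tau}\hat x+\int_{t-\tau}^te^{a(t-s)}u(s)\,ds,\qquad
u=-(a+1)p .
\]
The observer error has its pole at $-1$, so the gain from the disturbances to $x-\hat x$ and $y-\hat x$ is finite. Differentiation gives
\[
\dot p=-p+\dot\tau e^{a\tau}(a\hat x+v)+(a+1)e^{a\tau}(y-\hat x).
\]
Since $|\hat x(t)|\le|p(t)|+\int_{t-1}^t|u|$, we have $\|\hat x\|\le(a+2)\|p\|$ on every interval $[0,T]$. Also $\|v\|\le(1-r)^{-1/2}\|u\|\le2(a+1)\|p\|$. The term containing $\dot\tau$ therefore has norm at most $re^a(a+2)^2\|p\|$, and this factor is less than one. Hence the gains to $p$, $x$ and $v$ are finite, uniformly over scenarios.

For the second claim, we adapt the delay-margin argument of Middleton and Miller \cite{MidM} to the structure (\ref{WuK}). Suppose that such a controller exists. The map from $w$ to $x$ is $(W(s)-1)/(s-a)$ and is stable, so $W(a)=1$. Let ${\rm Im}\,s\to\infty$ in $\chi_1$ with $e^{-s}=\zeta$ fixed. This shows that $1-W(\infty)(1-\zeta)$ is bounded away from zero for $0<|\zeta|\le1$, and by continuity also at $\zeta=0$. The expression is real on $[-1,1]$ and equals one at $\zeta=1$. Hence $2W(\infty)<1$.

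Put $g(s)=s(2W(s)-1)$. Then $g(a)=a$, and $g(s)=-cs+O(1)$ on ${\rm Re}\,s\ge0$ for some $c>0$. Suppose that $g({\rm j}\omega)=\mu$ for a real $\mu\ge2$. Then $\omega\ne0$, and the delay $\tau=2\arctan(\omega/\mu)/\omega\in(0,1]$ satisfies
\[
W({\rm j}\omega)=\frac{\mu+{\rm j}\omega}{2{\rm j}\omega},\qquad
1-e^{-{\rm j}\omega\tau}=\frac{2{\rm j}\omega}{\mu+{\rm j}\omega}.
\]
So $\chi_\tau({\rm j}\omega)=0$, which is excluded. By the argument principle, the number of solutions of $g(s)=\mu$ with ${\rm Re}\,s>0$ is then the same for all $\mu\ge2$. This number is positive for $\mu=a$. It is zero for large $\mu$, because ${\rm Re}\,g$ is bounded above. This is a contradiction.
\end{proof}

The obstruction lies in the controller structure (\ref{WuK}). Better multipliers or a lossless treatment of the scalings would not remove it.

\section{Conclusions}
\label{Sec.Con}

For LPV plants that satisfy Assumption \ref{Ass1} and whose input delay is measured, the best $\mathcal{H}_\infty$ performance of causal linear output feedback is characterized by a hierarchy of finite LMIs. This holds for every finite bound on the delay rate. Sampled-data controllers with finitely many states approach the optimum. Each level gives explicit two-sided bounds for the augmented plant, and Assumption \ref{Ass2} gives a convergence rate for the original plant.

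We have not treated nonlinear controllers or exact synthesis with an unmeasured delay, and we do not claim that the rates are sharp. Whether comparable guarantees can be obtained from programs of practical size remains open.

\end{document}
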